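\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Strongly adequate functions without reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} Volle and Z\u{a}linescu proved that a lower semicontinuous strongly adequate function is essentially firmly subdifferentiable, and obtained the converse in reflexive spaces. We show that, in an arbitrary Banach space, the converse holds for a given function exactly when the range of its subdifferential is an $F_\sigma$ set. We also weaken the hypothesis of the direct implication: it is enough that the linear perturbations having a minimum form a nonempty open set and that these minima be strong. The method gives an extension of James' theorem, and the sharpness of our hypotheses leads to characterizations of four classes of Banach spaces.

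\section{Introduction}

Let $J$ be a proper lower semicontinuous (lsc) function on a Banach space $X$, and let $D_J$ be the set of those $x^*\in X^*$ for which $J-x^*$ attains its minimum. Volle and Z\u{a}linescu call $J$ strongly adequate when $\dom\partial J^*$ is nonempty and open and $J-x^*$ has a strong minimum for each $x^*$ in this set. Their main result (\cite[Th.\ 1]{VZ}) states that such a function is essentially firmly subdifferentiable, in particular convex, and that the converse is true when $X$ is reflexive. It refines a duality theorem of Str\"omberg (\cite{St}) and is the norm counterpart of a theorem on weakly lsc functions (\cite{VH}).

Several related criteria have appeared since. The lsc hull of a function on a reflexive space is studied in \cite{VHZ}. Saint Raymond (\cite{SR}) proved that a weakly lsc function on a Banach space is convex if all its linear perturbations have nonempty convex sets of minimizers. Results in locally convex spaces are given in \cite{CHP} and \cite{RS}. In the criteria of this kind known to us, the existence of minimizers for a prescribed convex set of perturbations is either assumed or ensured by compactness.

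Here existence and compactness become conclusions, and this improves both halves of \cite[Th.\ 1]{VZ} in every Banach space (Theorem \ref{t1}). For the direct half, it suffices that $D_J$ be nonempty and open and that the minima which are attained be strong. Nothing is assumed about the size or the shape of $D_J$, or about $J^*$. For the converse half, an lsc essentially firmly subdifferentiable function is strongly adequate iff $D_J$ is an $F_\sigma$ set, iff $D_J$ is convex, iff some $J-x^*$ has weakly compact sublevel sets. The $F_\sigma$ condition can be checked locally. In spaces with the Radon--Nikodym property it even makes the convexity assumption in the converse superfluous. This is the case, for instance, when all the attained minima have growth of H\"older type (Corollary \ref{c1}, Remark \ref{r2}).

Our main tool is a localized connectedness property of the graph of $\partial J^*$ in $X^*\times X^{**}$ (Lemma \ref{l4}). In Hilbert spaces it follows from Minty's parametrization (\cite{Mi}). Connectedness properties of subdifferentials in Banach spaces are studied in \cite{Ve} and \cite{DB}, and connectedness arguments based on monotone operators were applied to nearest points in \cite{FW}. We give a direct proof of the version we need.

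Section 4 deals with minima which need not be strong. Using a theorem of Moors and White (\cite{MW}), we extend Saint Raymond's criterion from $D_J=X^*$ to any nonempty open $D_J$ (Theorem \ref{t2}). We also show that $X$ is reflexive as soon as its norm attaining functionals form a set which is both $F_\sigma$ and $G_\delta$ in norm (Corollary \ref{c3}). Section 5 contains applications to nearest and farthest points. In Section 6 we determine the spaces in which each hypothesis of Theorem \ref{t1} can be dropped or weakened (Theorem \ref{t3}).

\section{Notation and preliminaries}

Banach spaces are real, $X$ is regarded as a closed subspace of $X^{**}$, and topological terms refer to the norm unless otherwise stated. We write $F(X)$ for the set of functions $J:X\to\mathbb R\cup\{+\infty\}$ with nonempty domain, $\Gamma(X)$ for the set of its lsc convex members, and $\iota_S$ for the indicator function of a set $S$. The conjugate $J^*$ is defined on $X^*$, and $J^{**}$ is its conjugate on the whole of $X^{**}$. Accordingly $\partial J^*(x^*)\subset X^{**}$.

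For $J\in F(X)$ put $MJ(x^*):=\operatorname{argmin}(J-x^*)$ and $\partial J:=(MJ)^{-1}$. Thus
\begin{equation}\label{e1}
x\in MJ(x^*)\iff J(x)+J^*(x^*)-\langle x,x^*\rangle\le 0 .
\end{equation}
We always have $MJ(x^*)\subset X\cap\partial J^*(x^*)$, with equality when $J\in\Gamma(X)$. Three subsets of $X^*$ will be used throughout:
\[
D_J:=\dom MJ=\partial J(X),\qquad U_J:=\inte(\dom J^*),\qquad
N_J:=\{x^*\mid MJ(x^*)\ne\partial J^*(x^*)\}.
\]
On $U_J$ the function $J^*$ is continuous, and $\partial J^*$ is nonempty-valued and locally bounded. Hence
\begin{equation}\label{e2}
D_J\cup U_J\cup N_J\subset\dom\partial J^*\subset\dom J^*.
\end{equation}
Moreover $x^*\in U_J$ iff $J^*$ is bounded above near $x^*$, that is, iff there are $r>0$ and $c\in\mathbb R$ with
\begin{equation}\label{e3}
J(u)-\langle u,x^*\rangle\ge r\|u\|-c\quad\forall u\in X.
\end{equation}

A function is \emph{weakly inf-compact} if all its sublevel sets are weakly compact. A minimum is \emph{strong} if it is attained at a point to which all minimizing sequences converge. Following \cite{VZ}, $J$ is \emph{strongly adequate} if $\dom\partial J^*$ is nonempty and open and $J-x^*$ has a strong minimum for all $x^*\in\dom\partial J^*$.

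Let $\Gamma_0$ be the set of lsc convex functions $\psi:\mathbb R_+\to[0,\infty]$ vanishing at $0$ and only there. For such $\psi$ the quotient $\psi(t)/t$ is positive and nondecreasing on $(0,\infty)$. We call $\psi\in\Gamma_0$ a \emph{modulus} of $J$ at $(x,x^*)\in\dom J\times X^*$ if
\begin{equation}\label{e4}
J(u)\ge J(x)+\langle u-x,x^*\rangle+\psi(\|u-x\|)\quad\forall u\in X.
\end{equation}
A convex $J\in F(X)$ is \emph{essentially firmly subdifferentiable} (\cite{VZ}) if it has a modulus at each point of $\gph\partial J$.

If (\ref{e4}) holds and $u\in MJ(u^*)$, then adding $J(x)\ge J(u)+\langle x-u,u^*\rangle$ to (\ref{e4}) gives $\psi(\|u-x\|)\le\|u-x\|\,\|u^*-x^*\|$. So, for every $\varepsilon>0$,
\begin{equation}\label{e5}
u\in MJ(u^*),\quad \|u^*-x^*\|<\psi(\varepsilon)/\varepsilon\quad\Longrightarrow\quad\|u-x\|<\varepsilon .
\end{equation}

We use the Br\o ndsted--Rockafellar theorem in the following form.

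\begin{lemma}[\cite{BR}]\label{l1}
Let $Y$ be a Banach space, $G\in\Gamma(Y)$ and $\alpha,\beta>0$. If $G(y)+G^*(y^*)-\langle y,y^*\rangle\le\alpha\beta$, then there is $(v,v^*)\in\gph\partial G$ with $\|v-y\|\le\alpha$ and $\|v^*-y^*\|\le\beta$. In particular, $\dom\partial G$ is dense in $\dom G$ and $\partial G(Y)$ is dense in $\dom G^*$.
\end{lemma}

The next lemma gathers known facts about strong minima.

\begin{lemma}\label{l2}
For $J\in F(X)$ lsc and $x^*\in X^*$, the following are equivalent:

\emph{(a)} $J$ has a modulus at $(x,x^*)$ for some $x\in\dom J$,

\emph{(b)} $x^*\in U_J$ and $J-x^*$ has a strong minimum,

\emph{(c)} $x^*\in U_J$ and $J^*$ is Fr\'echet differentiable at $x^*$.

\noindent The set $W_J$ of such $x^*$ is a $G_\delta$ set contained in $(D_J\cap U_J)\setminus N_J$. If $X$ has the Radon--Nikodym property, then $W_J$ is dense in $U_J$.
\end{lemma}

Proof. For (b) $\Leftrightarrow$ (c) and for the density see \cite[Lem.\ 1, Prop.\ 1]{VZ}. The points of Fr\'echet differentiability of a continuous convex function form a $G_\delta$ set (\cite[Ch.\ 1]{Ph}). At such a point the singleton $\partial J^*(x^*)$ contains the nonempty set $MJ(x^*)$, so $x^*\notin N_J$.

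If (\ref{e4}) holds, the minimum of $J-x^*$ at $x$ is strong, and the inequality $\psi(t)\ge\min\{1,\psi(1)\}(t-1)$ gives (\ref{e3}). So (a) implies (b). Assume (b), and let $x$ be the minimizer. By (\ref{e3}) and since the minimum is strong, for each $n\geq1$ there is $\gamma_n\in(0,1]$ such that $J(u)-J(x)-\langle u-x,x^*\rangle\ge\gamma_n\|u-x\|$ whenever $\|u-x\|\ge1/n$. Then $\psi(t):=\sup_n\gamma_n\max\{t-1/n,0\}$ is a modulus. \eop

\section{Firm functions and strong adequacy}

It will be useful to separate the inequality (\ref{e4}) from convexity.

\begin{definition}\label{d1}
A function $J\in F(X)$, convex or not, is \emph{firm} if $D_J\ne\emptyset$ and $J$ has a modulus at each point of $\gph\partial J$.
\end{definition}

By Lemma \ref{l2}, an lsc function $J$ is firm iff $\emptyset\ne D_J=W_J$. By Lemma \ref{l1}, it is essentially firmly subdifferentiable iff it is convex and firm. Furthermore, for $J$ lsc,
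\begin{equation}\label{e6}
J\text{ is strongly adequate}\iff J\text{ is firm and }N_J=\emptyset,
\end{equation}
and in that case $D_J=U_J$. Indeed, if $J$ is strongly adequate, the open set $\dom\partial J^*$ lies in $U_J$, hence in $W_J$. Then (\ref{e2}) gives $D_J=W_J=U_J$ and $N_J=\emptyset$. Conversely, if $J$ is firm and $N_J=\emptyset$, then $U_J\subset\dom\partial J^*=D_J=W_J\subset U_J$.

We therefore have to decide when $N_J$ is empty. The meaning of this condition is given by a standard use of Lemma \ref{l1}.

\begin{lemma}\label{l3}
Let $J\in F(X)$ be lsc with $D_J\ne\emptyset$. If $N_J=\emptyset$, then $J$ is convex and $J-x^*$ is weakly inf-compact for every $x^*\in U_J$. Conversely, if $J$ is convex and $J-x^*$ is weakly inf-compact for some $x^*\in X^*$, then $N_J=\emptyset$.
\end{lemma}

Proof. Let $\widetilde J$ be the extension of $J$ to $X^{**}$ by the value $+\infty$, so that $J^{**}\le\widetilde J$. Assume $N_J=\emptyset$ and let $z\in\dom J^{**}$. Choose $u_n^*$ with $J^*(u_n^*)+J^{**}(z)-\langle z,u_n^*\rangle\le1/n$, and put $\alpha_n:=1+\|u_n^*\|$ and $\beta_n:=1/(n\alpha_n)$. Lemma \ref{l1}, applied to $J^*$, gives $(x_n^*,x_n)\in\gph\partial J^*=\gph MJ$ with $\|x_n^*\|\le2\alpha_n$ and $\|x_n-z\|\le\beta_n$. Then
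\[
J(x_n)=\langle x_n,x_n^*\rangle-J^*(x_n^*)\le J^{**}(z)+\langle x_n-z,x_n^*\rangle\le J^{**}(z)+2/n .
\]
Since $x_n\to z$, we get $z\in X$ and $J(z)\le J^{**}(z)$. Hence $\widetilde J=J^{**}$. So $J$ is convex and the sublevel sets of $J-x^*$ are weak$^*$ closed in $X^{**}$. For $x^*\in U_J$ they are bounded by (\ref{e3}), hence weakly compact.

Under the assumptions of the converse, $\widetilde J-x^*$ is convex and weak$^*$ lsc on $X^{**}$, and so is $\widetilde J$. The biconjugate theorem for the pair $(X^{**},X^*)$ gives $\widetilde J=J^{**}$, and $\partial J^*=MJ$ follows from (\ref{e1}). \eop

We come to the main tool. The auxiliary function $\Phi_t$ in its proof is of the type used in convex-analytic proofs of the Minty--Rockafellar surjectivity theorem (\cite{SZ}). Its infimum need not be attained here, so we work with its sublevel sets.

\begin{lemma}\label{l4}
Let $Y$ be a Banach space, $G\in\Gamma(Y)$, and let $E$ be a closed subset of $\mathcal G:=\gph\partial G\subset Y\times Y^*$. Let $(y_0,y_0^*)\in E$, $(y_1,y_1^*)\in\mathcal G\setminus E$ and $a,b>0$ satisfy $\|y_1-y_0\|\le a$ and $\|y_1^*-y_0^*\|\le b$. Then there is $(y,y^*)\in E\cap\cl(\mathcal G\setminus E)$ with
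\[
\|y-y_0\|\le10a,\qquad\|y^*-y_0^*\|\le10b .
\]
\end{lemma}

Proof. Multiplying the norm of $Y$ by $\sqrt{b/a}$, and hence the dual norm by $\sqrt{a/b}$, we reduce to the case $a=b$. For $p=(y,y^*)$ put
\[
|p|:=\max\{\|y\|,\|y^*\|\},\qquad\varphi(p):=G(y)+G^*(y^*)-\langle y,y^*\rangle\ge0 .
\]
We first prove the following claim: \emph{if $p_0\in E$, $p_1\in\mathcal G\setminus E$ and $|p_1-p_0|\le d$, then there are $p_0'\in E$ and $p_1'\in\mathcal G\setminus E$ with $|p_1'-p_0'|\le d/2$ and $|p_0'-p_0|\le5d$.}

For $t\in[0,1]$ let $(y_t,y_t^*):=(1-t)p_0+tp_1$ and
\[
\Phi_t(p):=\varphi(p)+\langle y-y_t,y^*-y_t^*\rangle+\tfrac12\|y-y_t\|^2+\tfrac12\|y^*-y_t^*\|^2 .
\]
Clearly $\Phi_t\ge\varphi$. With the continuous convex function $h(y):=\frac12\|y-y_t\|^2-\langle y,y_t^*\rangle$ we have $h^*(-y^*)=\frac12\|y^*-y_t^*\|^2+\langle y_t,y_t^*-y^*\rangle$, and so
\[
\Phi_t(p)=\big[G(y)+h(y)\big]+\big[G^*(y^*)+h^*(-y^*)\big].
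\]
Thus $\Phi_t$ is convex, and $\inf\Phi_t=0$ by Fenchel's duality theorem.

Let $\varepsilon:=d/8$, $C_t:=\{p\mid\Phi_t(p)<\varepsilon^2\}$ and $C:=\bigcup_{t\in[0,1]}C_t$. Each $C_t$ is nonempty and convex, $p_0\in C_0$ and $p_1\in C_1$. A given point of $C_t$ belongs to $C_s$ for all $s$ near $t$. Hence the connected component of $C$ containing $C_t$ is a locally constant function of $t$, and $C$ is connected.

Next we bound $C$. Let $p=(y,y^*)\in C_t$, $\alpha:=\|y-y_t\|$ and $\beta:=\|y^*-y_t^*\|$. Since $\varphi(p_0)=0$,
\[
\varphi(p)+\langle y-y_0,y^*-y_0^*\rangle=\varphi(y,y_0^*)+\varphi(y_0,y^*)\ge0 .
\]
Also $\langle y-y_0,y^*-y_0^*\rangle\le\langle y-y_t,y^*-y_t^*\rangle+d(\alpha+\beta)+d^2$. It follows that
\[
d^2>\Phi_t(p)\ge\tfrac12\alpha^2+\tfrac12\beta^2-d(\alpha+\beta)-d^2
=\tfrac12(\alpha-d)^2+\tfrac12(\beta-d)^2-2d^2 .
\]
So $\alpha,\beta<(1+\sqrt6)d$, and $|p-p_0|<\frac92d$.

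Being connected, $C$ contains points $q_0=p_0,q_1,\dots,q_m=p_1$ with $|q_{k+1}-q_k|\le\varepsilon$. As $\varphi(q_k)<\varepsilon^2$, Lemma \ref{l1} gives $s_k\in\mathcal G$ with $|s_k-q_k|\le\varepsilon$, where we take $s_0=p_0$ and $s_m=p_1$. For some $k$ we have $s_k\in E$ and $s_{k+1}\notin E$. Since $|s_{k+1}-s_k|\le3\varepsilon\le d/2$ and $|s_k-p_0|\le5d$, the claim is proved.

Starting from the two given points and applying the claim with $d=2^{-n}a$ for $n=0,1,\dots$, we obtain $p_0^n\in E$ and $p_1^n\in\mathcal G\setminus E$ with $|p_1^n-p_0^n|\le2^{-n}a$ and $|p_0^{n+1}-p_0^n|\le5\cdot2^{-n}a$. The two sequences have a common limit, which has the required properties. \eop

\begin{proposition}\label{p1}
Let $J\in F(X)$ be lsc, with $D_J\ne\emptyset$ and $N_J\ne\emptyset$.

\emph{(a)} The set $D_J$ meets $\cl N_J$.

\emph{(b)} If $D_J$ is dense in $\dom J^*$, then $D_J\cap\cl N_J$ is dense in $\cl N_J$.

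\emph{(c)} If $J$ is convex, then $\partial J(V)$ meets $\cl N_J$ for every open set $V\subset X$ meeting $\dom J$.
\end{proposition}

Proof. We use Lemma \ref{l4} with $Y=X^*$, $G=J^*$ and $E=\gph MJ$. The set $E$ is closed in $X^*\times X^{**}$ by (\ref{e1}), because $J$ and $J^*$ are lsc and $X$ is closed in $X^{**}$. The projections of $E$ and of $\mathcal G\setminus E$ on $X^*$ are $D_J$ and $N_J$. Consequently, if $x_0^*\in D_J$, $x_1^*\in N_J$ and $\|x_1^*-x_0^*\|<a$, then $D_J\cap\cl N_J$ has a point within distance $11a$ of $x_1^*$. This proves (a) and, since $N_J\subset\dom J^*$, also (b).

(c) Here $MJ(\cdot)=X\cap\partial J^*(\cdot)$, so $N_J\neq\emptyset$ provides some $z\in\dom J^{**}\setminus X$. By Lemma \ref{l1} there is $(x_0^*,x_0)\in E$ with $x_0\in V$. Take $b>0$ such that $V$ contains the closed ball of $X$ with center $x_0$ and radius $10b$. For small $t>0$ the point $x_0+t(z-x_0)$ of $\dom J^{**}$ lies in the open set $\{w\in X^{**}\setminus X\mid\|w-x_0\|<b\}$. By Lemma \ref{l1} for $J^*$, there is $(x_1^*,z_1)\in\mathcal G$ with $z_1$ in this open set. In particular $(x_1^*,z_1)\notin E$. Lemma \ref{l4} gives $(x^*,x)\in E\cap\cl(\mathcal G\setminus E)$ with $\|x-x_0\|\le10b$, and then $x^*\in\partial J(V)\cap\cl N_J$. \eop

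We can now prove the main result.

\begin{theorem}\label{t1}
Let $X$ be any Banach space and let $J\in F(X)$ be lsc. The following are equivalent:

\emph{(i)} $J$ is strongly adequate,

\emph{(ii)} $D_J$ is nonempty and open, and the minimum of $J-x^*$ is strong whenever it is attained,

\emph{(iii)} $J$ is firm, and $D_J$ is an $F_\sigma$ set which is dense in $\dom J^*$,

\emph{(iv)} $J$ is essentially firmly subdifferentiable, and $\partial J(V)$ is an $F_\sigma$ set for some open set $V\subset X$ meeting $\dom J$,

\emph{(v)} $J$ is essentially firmly subdifferentiable, and $D_J$ is convex,

\emph{(vi)} $J$ is essentially firmly subdifferentiable, and $J-x^*$ is weakly inf-compact for some $x^*\in X^*$.

\noindent In this case $D_J=U_J$, one can take $V=X$ in \emph{(iv)}, and one can take any $x^*\in D_J$ in \emph{(vi)}. If $X$ has the Radon--Nikodym property, density can be omitted from \emph{(iii)}.
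\end{theorem}

Proof. Assume (i). By (\ref{e6}), $J$ is firm, $N_J=\emptyset$ and $D_J=U_J\ne\emptyset$. This set is convex, dense in $\dom J^*$, and open, hence $F_\sigma$. By Lemma \ref{l3}, $J$ is convex and $J-x^*$ is weakly inf-compact for all $x^*\in D_J$. So (ii)--(vi) hold, with the stated choices of $V$ and $x^*$.

(ii) $\Rightarrow$ (i) The open set $D_J$ lies in $U_J$, so $D_J=W_J$ and $J$ is firm. Being open and disjoint from $N_J$, the set $D_J$ does not meet $\cl N_J$. Proposition \ref{p1}(a) gives $N_J=\emptyset$, and (\ref{e6}) applies.

For the next two implications we need the following fact: \emph{if $J$ is firm, $D_J$ is dense in $\dom J^*$, $O\subset X^*$ is open and $O\cap D_J$ is an $F_\sigma$ set, then $O\cap\cl N_J=\emptyset$.} Suppose that $P:=O\cap\cl N_J$ is nonempty. It is a Baire space. By Proposition \ref{p1}(b) and Lemma \ref{l2}, $P\cap D_J=P\cap W_J$ is a dense $G_\delta$ in $P$. The set $P\setminus D_J$ is a $G_\delta$ in $P$ by assumption, and it is dense because it contains $O\cap N_J$. This contradicts Baire's theorem.

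(iii) $\Rightarrow$ (i) Apply this fact with $O=X^*$, and then (\ref{e6}).

(iv) $\Rightarrow$ (i) By Lemma \ref{l1}, $D_J$ is dense in $\dom J^*$. By (\ref{e5}), $MJ$ is single-valued and continuous on $D_J$, so $\partial J(V)=O\cap D_J$ for some open set $O$. The fact above shows that $\partial J(V)$ does not meet $\cl N_J$. Hence $N_J=\emptyset$ by Proposition \ref{p1}(c), and (\ref{e6}) applies.

(v) $\Rightarrow$ (ii) By Lemmas \ref{l1} and \ref{l2}, $D_J=W_J$ is a dense $G_\delta$ subset of $U_J$. Let $x^*\in U_J$ and let $B\subset U_J$ be an open ball centered at $x^*$. The sets $D_J\cap B$ and $2x^*-(D_J\cap B)$ are residual in $B$, so they intersect. Thus $x^*$ is the midpoint of two points of $D_J$, and $x^*\in D_J$. Hence $D_J=W_J=U_J$, which gives (ii).

(vi) $\Rightarrow$ (i) follows from Lemma \ref{l3} and (\ref{e6}).

Finally, let $X$ have the Radon--Nikodym property and let $J$ be firm. Then $U_J\ne\emptyset$, and $D_J=W_J$ is dense in $U_J$, hence in $\dom J^*$. \eop

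\begin{remark}\label{r1}
If $X$ is reflexive, an lsc essentially firmly subdifferentiable function satisfies \emph{(vi)} for every $x^*\in D_J$, by $(\ref{e3})$. So Theorem \ref{t1} contains \cite[Th.\ 1]{VZ}. In a general space it gives a dichotomy for such a function: either $D_J$ is open and convex, or $D_J$ is a nonconvex $G_\delta$ set and $\partial J(V)$ is not $F_\sigma$ for any open set $V$ meeting $\dom J$.
\end{remark}

The $F_\sigma$ condition is automatic when countably many moduli suffice.

\begin{corollary}\label{c1}
Let $J\in F(X)$ be lsc and firm, and let $\Psi\subset\Gamma_0$ be countable. Then $J$ is strongly adequate, and hence convex, in each of the following cases:

\emph{(a)} $X$ has the Radon--Nikodym property and $J$ has a modulus in $\Psi$ at each point of $\gph\partial J$,

\emph{(b)} $J$ is convex and, for some open set $V$ meeting $\dom J$, it has a modulus in $\Psi$ at each $(x,x^*)\in\gph\partial J$ with $x\in V$.
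\end{corollary}

Proof. For $\psi\in\Psi$ let $D_\psi\subset D_J$ be the set of $x^*$ such that $\psi$ is a modulus at $(x,x^*)$ for some $x$. Let $x_n^*\in D_\psi$ converge to $x^*$, and let $x_n\in MJ(x_n^*)$. By (\ref{e5}), $(x_n)$ is a Cauchy sequence; call its limit $x$. Since $J$ and $\psi$ are lsc, the inequality (\ref{e4}) for $(x_n,x_n^*)$ passes to the limit, and taking $u\in\dom J$ shows that $x\in\dom J$. So $D_\psi$ is closed. In case (a), $D_J=\bigcup_{\psi\in\Psi}D_\psi$. In case (b), write $\partial J(V)=O\cap D_J$ with $O$ open, as above; then $\partial J(V)=O\cap\bigcup_{\psi\in\Psi}D_\psi$. These are $F_\sigma$ sets, and Theorem \ref{t1} applies. \eop

\begin{remark}\label{r2}
Let $X$ have the Radon--Nikodym property and let $J\in F(X)$ be lsc with $D_J\ne\emptyset$. Suppose that for each $(x,x^*)\in\gph\partial J$ there are $c>0$ and $p\ge1$, depending on $(x,x^*)$, such that
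\[
J(u)\ge J(x)+\langle u-x,x^*\rangle+c\min\{\|u-x\|,\|u-x\|^p\}\quad\forall u\in X.
\]
Then $J$ is convex and strongly adequate. Indeed, let $\psi_n(t):=n^{-2}t^n$ for $t\le1$ and $\psi_n(t):=n^{-2}(1+n(t-1))$ for $t\ge1$. Then $\psi_n$ is a modulus at $(x,x^*)$ for every integer $n\ge\max\{p,1/c\}$.
\end{remark}

\begin{example}\label{x1}
On $\mathbb R$ let $J(x):=|x|+\min\{|x|,1\}$. Then $D_J=\dom J^*=[-1,1]$, and $J-x^*$ has a strong minimum at $0$ for each $x^*\in D_J$, but $J$ is not convex. So in Theorem \ref{t1}\emph{(ii)} it is not enough that $D_J$ be convex with nonempty interior, and in \emph{(iii)} firmness cannot be replaced by the strongness of the attained minima.
\end{example}

\section{Convex sets of minimizers and weak compactness}

For minima which are not strong, the role of Lemma \ref{l2} is taken over by the following local form of James' theorem, due to Moors and White.

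\begin{lemma}[\cite{MW}, Th.\ 4.13]\label{l5}
Let $A\subset X^*$ be nonempty, open and convex, and let $g:A\to\mathbb R$ be continuous and convex. If $\partial g(x^*)\cap X\ne\emptyset$ for all $x^*\in A$, then $\partial g(x^*)\subset X$ for all $x^*\in A$.
\end{lemma}

\begin{proposition}\label{p2}
Let $J\in F(X)$ be weakly sequentially lsc, and assume that all the sets $MJ(x^*)$ are convex. Then $N_J\cap\inte D_J=\emptyset$.
\end{proposition}

Proof. Let $x^*\in\inte D_J\subset U_J$. Lemma \ref{l5}, applied to $J^*$ on a ball around $x^*$, gives $\partial J^*(x^*)\subset X$. Fix $z\in\partial J^*(x^*)$ and $v^*\in X^*$, and for large $n$ take $x_n\in MJ(x^*+v^*/n)$. The sequence $(x_n)$ is bounded, and $\langle x_n-z,v^*\rangle\ge0$ by the monotonicity of $\partial J^*$. Moreover,
\[
J(x_n)-\langle x_n,x^*\rangle=-J^*(x^*+v^*/n)+\langle x_n,v^*\rangle/n\to-J^*(x^*).
\]
As $J^{**}$ is weak$^*$ lsc and $J^{**}\le J$ on $X$, every weak$^*$ cluster point of $(x_n)$ in $X^{**}$ belongs to $\partial J^*(x^*)\subset X$. So $(x_n)$ is relatively weakly compact, and by the Eberlein--\v{S}mulian theorem a subsequence converges weakly to some $x$. Then $x\in MJ(x^*)$ and $\langle x,v^*\rangle\ge\langle z,v^*\rangle$. Since $v^*$ is arbitrary and $MJ(x^*)$ is closed and convex, the separation theorem gives $z\in MJ(x^*)$. \eop

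\begin{theorem}\label{t2}
Let $X$ be any Banach space and let $J\in F(X)$ be weakly sequentially lsc. Assume that $D_J$ is nonempty and open and that all the sets $MJ(x^*)$ are convex. Then $J$ is convex, $D_J=U_J=\dom\partial J^*$, and $J-x^*$ is weakly inf-compact for every $x^*\in D_J$.
\end{theorem}

Proof. The function $J$ is lsc. By Proposition \ref{p2} the open set $D_J$ does not meet $\cl N_J$, so $N_J=\emptyset$ by Proposition \ref{p1}(a). Hence $U_J\subset\dom\partial J^*=D_J\subset U_J$, and Lemma \ref{l3} gives the rest. \eop

\begin{remark}
For $J$ weakly lsc and $D_J=X^*$, Theorem \ref{t2} is due to Saint Raymond (\cite{SR}). The related convexity criteria of \cite{VH} and \cite{RS} assume reflexivity or compact sublevel sets. Relative weak compactness of the sublevel sets is obtained in \cite{PT}, for arbitrary $J$, when $D_J$ contains a nonempty Mackey open set. Containing a norm open set is not enough, as $J=\|\cdot\|$ shows in a nonreflexive space. It is thus essential that the whole of $D_J$ be open.
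\end{remark}

Recall from \cite{St} that $J\in\Gamma(X)$ is \emph{essentially strongly convex} if it is strictly convex on the convex subsets of $\dom\partial J$, $MJ$ is locally bounded on $D_J$, and for each $x\in\dom\partial J$ there is a modulus at $(x,x^*)$ for \emph{at least one} $x^*$. The next result removes reflexivity from \cite[Th.\ 4]{St} and \cite[Prop.\ 7]{VZ}. The last step of its proof is taken from the latter.

\begin{corollary}\label{c2}
A function $J\in\Gamma(X)$ is strongly adequate iff it is essentially strongly convex and $D_J$ is open.
\end{corollary}

Proof. Necessity follows from \cite[Cor.\ 1]{VZ} and Theorem \ref{t1}. For sufficiency, note that $D_J\neq\emptyset$ by Lemma \ref{l1}, and let $u^*\in D_J$. Since $J$ is affine on the convex set $MJ(u^*)$, this set is a singleton $\{x\}$. By Theorem \ref{t2}, $J-u^*$ is weakly inf-compact. So any minimizing sequence $(x_n)$ converges weakly to $x$, and then $J(x_n)\to J(x)$. If $\psi$ is a modulus at $(x,x^*)$, then (\ref{e4}) gives $\psi(\|x_n-x\|)\to0$, whence $x_n\to x$. Thus Theorem \ref{t1}(ii) holds. \eop

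It is known that $X$ is reflexive if its norm attaining functionals contain a nonempty relatively weak$^*$ open subset of the dual sphere (\cite{JM}), or if $X$ is separable and they form a weak$^*$ $G_\delta$ set (\cite{DGS}). Proposition \ref{p1} gives a criterion in the norm topology.

\begin{corollary}\label{c3}
Let $C\subset X$ be nonempty, closed, bounded and convex, and let $\Sigma$ be the set of functionals attaining their supremum on $C$. If $\Sigma$ is both $F_\sigma$ and $G_\delta$, in particular if $\Sigma\setminus\{0\}$ is open, then $C$ is weakly compact.
\end{corollary}

Proof. For $J:=\iota_C$ we have $U_J=X^*$, and $D_J=\Sigma$ is dense by Lemma \ref{l1}. By Proposition \ref{p2}, $X^*\setminus\Sigma\subset N_J\subset\cl(X^*\setminus\Sigma)$. If $N_J$ were nonempty, then by Proposition \ref{p1}(b) the sets $\Sigma\cap\cl N_J$ and $X^*\setminus\Sigma$ would be disjoint dense $G_\delta$ subsets of $\cl N_J$, which is impossible. So $N_J=\emptyset$, and Lemma \ref{l3} applies. \eop

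Neither condition on $\Sigma$ suffices alone. For the unit ball of $c_0$, $\Sigma$ is the $F_\sigma$ set of finitely supported sequences. For the unit ball of a locally uniformly rotund norm it is a $G_\delta$ set, because it equals $D_J$ for the firm function $J=\|\cdot\|^2$ (see the proof of Theorem \ref{t3}(a)).

\section{Relative projections and strongly Tchebychev sets}

Let $f\in F(X)$ be lsc and let $S$ be a closed set meeting $\dom f$. In \cite{VZ}, $S$ is called \emph{$f$-strongly Tchebychev} if $f-x^*$ has a strong minimum over $S$ for every $x^*\in X^*$. Theorem \ref{t1} allows us to test this property only on the problems which have a solution.

\begin{corollary}\label{c4}
Assume that $X$ has the Radon--Nikodym property and that $(f+\iota_S)^*$ is finite on $X^*$. The following are equivalent, and imply that $f+\iota_S$ is convex:

\emph{(i)} $S$ is $f$-strongly Tchebychev,

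\emph{(ii)} the $x^*$ for which $f-x^*$ attains its minimum over $S$ form an $F_\sigma$ set, and all these minima are strong.
\end{corollary}

Proof. Clearly (i) implies (ii). Assume (ii) and put $J:=f+\iota_S$. As $U_J=X^*$, Lemma \ref{l2} shows that $D_J=W_J$ and that this set is dense. So Theorem \ref{t1}(iii) holds. Hence $J$ is convex and $W_J=U_J=X^*$. \eop

\begin{corollary}\label{c5}
Let $S$ be a nonempty closed subset of a Hilbert space.

\emph{(a)} Suppose that the points having a nearest point in $S$ form an $F_\sigma$ set and that, for each of them, all minimizing sequences converge. Then $S$ is convex.

\emph{(b)} Suppose that $S$ is bounded, that the points having a farthest point in $S$ form an $F_\sigma$ set and that, for each of them, all maximizing sequences converge. Then $S$ is a singleton.
\end{corollary}

Proof. Use Corollary \ref{c4} with $f=\frac12\|\cdot\|^2$ for (a) and $f=-\frac12\|\cdot\|^2$ for (b). Minimizing $f-x^*$ over $S$ then means minimizing the distance to $x^*$, respectively maximizing the distance to $-x^*$. In (b) the strictly concave function $f$ is convex on the convex set $S$, which must therefore be a singleton. \eop

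\section{Variational characterizations of four classes of Banach spaces}

We end by showing that the hypotheses of Theorem \ref{t1} are sharp. Part (a) below concerns the additional conditions in (iv)--(vi). Parts (b) and (c) concern the density and the $F_\sigma$ condition in (iii), and part (d) concerns the strongness of the minima in (ii). Recall that $X$ has the Schur property if its weakly convergent sequences converge in norm.

\begin{theorem}\label{t3}
Let $X$ be a Banach space, and let $J$ range over the lsc functions in $F(X)$.

\emph{(a)} Every essentially firmly subdifferentiable $J$ is strongly adequate iff $X$ is reflexive.

\emph{(b)} Every firm $J$ such that $D_J$ is an $F_\sigma$ set is strongly adequate iff $X$ has the Radon--Nikodym property.

\emph{(c)} Every firm $J$ such that $D_J$ is dense in $\dom J^*$ is strongly adequate iff $\dim X<\infty$.

\emph{(d)} Every $J$ such that $D_J$ is nonempty and open and $MJ$ is single-valued on $D_J$ is strongly adequate iff $X$ has the Schur property.
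\end{theorem}

Proof. We begin with sufficiency. For (a) see Remark \ref{r1}, and for (b) see Theorem \ref{t1}. In (c), (\ref{e3}) and compactness give $U_J\subset D_J=W_J\subset U_J$, so Theorem \ref{t1}(ii) holds. In (d), the Schur property makes $J$ weakly sequentially lsc. By Theorem \ref{t2} the sublevel sets of $J-x^*$, for $x^*\in D_J$, are weakly compact, hence norm compact. The unique minimum is then strong, and Theorem \ref{t1}(ii) holds again.

For necessity we need some preparation. A separable closed subspace $Z$ of $X$ has, by Kadec's theorem (\cite[Th.\ II.2.6]{DGZ}), an equivalent locally uniformly rotund norm $|\cdot|$:
\begin{equation}\label{e7}
2|x_n|^2+2|x|^2-|x_n+x|^2\to0\quad\Longrightarrow\quad x_n\to x .
\end{equation}
Choose $z_k^*$ ($k\geq1$) in the corresponding dual unit ball with $|z|=\sup_k\langle z,z_k^*\rangle$ for all $z\in Z$, and set
\[
Q(z):=\sum_{k\ge1}2^{-k}\langle z,z_k^*\rangle^2 .
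\]
This quadratic form is strictly convex on $Z$ and weakly continuous on its bounded subsets. Functions on $Z$ are extended to $X$ by $+\infty$. We also note that if a convex function $g$ attains its minimum at $x$ and $(x_n)\subset\dom g$ is a minimizing sequence, then
\begin{equation}\label{e8}
0\le\tfrac12g(x_n)+\tfrac12g(x)-g\big(\tfrac12(x_n+x)\big)\le\tfrac12\big(g(x_n)-g(x)\big)\to0 .
\end{equation}

(a) If $X$ is not reflexive, we can take $Z$ nonreflexive. Let $J:=|\cdot|^2$ on $Z$. Then $J\in\Gamma(X)$ and $U_J=X^*$. By (\ref{e8}) and (\ref{e7}), every attained minimum of $J-x^*$ is strong. So $J$ is essentially firmly subdifferentiable by Lemma \ref{l2}. Each $J-x^*$ is bounded on the unit ball of $Z$, which is not weakly compact. Hence Theorem \ref{t1}(vi) fails.

(b) If $X$ lacks the Radon--Nikodym property, a theorem of Huff and Morris (\cite{HM}; see also \cite[Sect.\ VII.4]{DU}) provides a nonempty bounded open convex set $K$ and a closed set $A\subset K$ whose closed convex hull is $\cl K$. We may suppose $0\in K$. For $x^*\ne0$, the supremum $\sigma(x^*)$ of $x^*$ over $A$ equals its supremum over $K$, so it is positive and is not attained on $A$. Define
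\[
J(x):=\inf\{t^2\mid t\in[0,1],\ x\in tA\},\qquad\inf\emptyset:=+\infty .
\]
Since $A$ is closed and bounded, the set $\{(x,t)\in X\times[0,1]\mid x\in tA\}$ is closed. So $J$ is lsc and the infimum is attained for $x\in\dom J$. We have $J(0)=0$ and $J\ge R^{-2}\|\cdot\|^2$, where $R:=\sup_{a\in A}\|a\|$. For $x^*\ne0$,
\[
\inf(J-x^*)=\min_{t\in[0,1]}\big(t^2-t\sigma(x^*)\big)<0 .
\]
A minimizer $x=ta$, with $a\in A$ and $J(x)=t^2$, would satisfy $t>0$ and $\langle a,x^*\rangle=\sigma(x^*)$, which is impossible. Thus $D_J=\{0\}$, and $J$ is firm but not strongly adequate.

(c) If $\dim X=\infty$, take $Z$ infinite dimensional, and let $B$ and $S$ be the closed unit ball and the unit sphere of $(Z,|\cdot|)$. Put $J:=Q+\iota_S$ and $H:=Q+\iota_B$. The function $J$ is lsc and not convex, so it is not strongly adequate. As $S$ is weakly dense in $B$, we have $J^*=H^*$, and this function is finite on $X^*$.

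Let $x\in MJ(x^*)$ and let $(x_n)\subset S$ be a minimizing sequence of $J-x^*$. Applying (\ref{e8}) to $g=H-x^*$ gives $Q(x_n-x)\to0$. Hence $\langle x_n,z_k^*\rangle\to\langle x,z_k^*\rangle$ for every $k$, so $|x_n+x|\to2$, and $x_n\to x$ by (\ref{e7}). Therefore $D_J=W_J$.

It remains to see that $D_J$ is dense in $X^*$. If $x^*\in D_H\setminus D_J$, then $H-x^*$ attains its minimum at some $z$ with $|z|<1$. Thus $x^*|_Z=\nabla Q(z)$ belongs to the compact set $L:=\{\sum_k2^{1-k}t_kz_k^*\mid|t_k|\le1\}$, which is nowhere dense in $Z^*$. The restriction map $X^*\to Z^*$ is continuous and open, so $D_H\setminus D_J$ is nowhere dense. Since $D_H$ is dense by Lemma \ref{l1}, so is $D_J$.

(d) If $X$ lacks the Schur property, take a weakly null sequence $(e_n)$ of unit vectors. Let $Z$ be its closed linear span and $K$ its closed convex hull. The set $K$ is weakly compact and contains $0$. For $J:=Q+\iota_K$, every $J-x^*$ has exactly one minimizer. But $J(e_n)\to0=J(0)=\min J$, so the minimum of $J$ is not strong. \eop

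\begin{remark}
The function built in \emph{(b)} has a quadratic modulus, so the Radon--Nikodym property is also necessary in Corollary \ref{c1}\emph{(a)} and in Remark \ref{r2}. The function in \emph{(d)} is convex. Convexity itself can fail when the minima in Theorem \ref{t1}\emph{(ii)} are only unique: take $\frac12\|\cdot\|^2+\iota_S$, where $S\subset\ell^2$ is the nonconvex Tchebychev set of the recent preprint \cite{BS}.
\end{remark}

\end{document}
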